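# Compact Risk-Averse POMDP Solutions via Pruning of CVaR Cost Plans, with Tight Size Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Pariente and Indelman make a POMDP planner risk-averse by charging, at every step, the Conditional Value at Risk (CVaR) at level $\alpha$ of the cost under the current belief. The planner is otherwise unchanged, and their bounds on its estimation error do not involve $\alpha$. We ask whether the *solution* grows as $\alpha$ decreases, and we determine by how much. With $n\ge3$ hidden states, the worst-case number of conditional plans needed to be $\varepsilon$-optimal at every belief is
$$\varepsilon^{-(n-1)/2}\,\log^{\,n-2}(2/\alpha),$$
up to a factor $C^n$. Here $C$ is an absolute constant and $\varepsilon$ is a small fraction of the range of the total cost. The same law gives the number of linear pieces needed for the value function and, for a fixed horizon, the width of a finite-state controller. With two states the answer is $\min\{1/\varepsilon,\sqrt{\log(2/\alpha)/\varepsilon}\}$, which is bounded in $\alpha$. Serving all risk levels in $[\alpha,1]$ at once costs as much as one additional hidden state. The upper bounds are attained by a pruning rule that can be added to point-based value iteration.

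## 1 Introduction

An agent with a hidden state acts differently at different beliefs. A POMDP solver records these differences as a set of conditional plans, each with a vector of state values, or as a finite-state controller [9, 16, 19]. The size of this object governs the memory of the agent and the cost of each backup.

Pariente and Indelman [15] replace the expected immediate cost by its CVaR under the belief, which averages over the worst $\alpha$-fraction of states. The result is still a belief MDP, so existing planners apply. Their estimation bounds are free of $\alpha$, while their particle approximation bound carries the Lipschitz constant $1/\alpha$ of CVaR. Neither describes the object that a planner must produce. A cautious agent has to react to states of probability near $\alpha$, so it may need many more plans than a risk-neutral one. To our knowledge, this has not been studied.

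The two bounds of [15] suggest two answers: no growth, or growth like a power of $1/\alpha$. With three or more states, both are wrong. Only the orders of magnitude of the small probabilities enter, and each has about $\log(1/\alpha)$ relevant orders. Moreover, the value is bounded and rises when all the small probabilities are scaled up together. Few plans are therefore needed in that direction, which removes one logarithm.

Our contributions are:

1. **Optimal pruning.** We give an explicit rule that reduces any set of CVaR cost plans to the size stated in the abstract. The bound does not depend on the numbers of actions, observations or stages (Theorem 4.2, Corollary 4.3).
2. **All risk levels at once.** One set of plans can serve every level in $[\alpha,1]$, and the bound changes only by $n\mapsto n+1$.
3. **Small controllers.** Pruning after each backup gives controllers with the same dependence on $\alpha$ and $\varepsilon$. For fixed $n$, they are computed in time polynomial in $\log(1/\alpha)$ (Theorem 4.4).
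4. **Matching lower bounds.** Both exponents are optimal, even against randomized plans. At a fixed level, the lower bound also holds with two actions, and for controllers with a single initial belief (Theorem 5.1).

## 2 Preliminaries

### 2.1 Conditional Value-at-Risk

For a random variable $Y$ with finitely many values and $\alpha\in(0,1]$, set [17]
$$\mathrm{CVaR}_\alpha(Y)=\min_{w\in\mathbb R}\Big\{w+\tfrac1\alpha\,\mathbb E(Y-w)^+\Big\}.\tag{1}$$
The minimum is attained at a value of $Y$. CVaR commutes with adding a constant and with multiplying by a positive one. The indicator of an event of probability $p$ has CVaR $\min\{1,p/\alpha\}$.

### 2.2 POMDPs with CVaR Cost

Consider finite sets of states $X$, actions $A$ and observations $Z$, with stages $t=0,\dots,T$. The transitions $\mathcal T_t(x'\mid x,a)$, observation probabilities $O_t(z\mid x)$ and costs $c_t(x,a)$ may depend on the stage. A discount factor is absorbed into $c_t$. After shifting and scaling the costs, we assume
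$$0\le c_t\le\Delta_t,\qquad \textstyle\sum_{t=0}^T\Delta_t\le1.\tag{2}$$

A *plan* $\pi$ is a sequence of maps $\pi_t:Z^t\to A$. Its value from the initial belief $b$ is
$$V^\pi(b,\alpha)=\mathbb E\sum_{t=0}^T\underset{x\sim b_t}{\mathrm{CVaR}_\alpha}\,[c_t(x,a_t)],$$
where $b_t$ is the posterior at stage $t$. A belief-based policy unrolls into a plan once $b$ is given. Hence $V^*=\min_\pi V^\pi$ is the optimal value for the objective of [15], and $0\le V^*\le1$. A randomized plan is a distribution over plans, and its value is the average.

We let the initial belief be a mixture $\sum_i b(i)\mu_i$ of $n$ given distributions on $X$, called *hypotheses*. We identify it with its weight vector $b$ in the simplex $\mathcal B_n$. The main case is $n=|X|$ with point masses, which gives all beliefs.

### 2.3 Value Vectors

A *thresholded plan* also selects, after each history $z_{1:t}$, a number $w_t$ among the values of $c_t$. Its *value pair* is $(u,v)\in[0,1]^n\times[0,1]^n$, where
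$$u_i=\mathbb E_{\mu_i}\sum_t w_t,\qquad v_i=\mathbb E_{\mu_i}\sum_t\big(c_t(x_t,a_t)-w_t\big)^+ .$$

**Lemma 2.1 (Linearization).** *We have $V^\pi(b,\alpha)=\min\langle b,u+v/\alpha\rangle$, where the minimum is over all choices of thresholds for $\pi$. In particular, $V^\pi$ is concave in $b$.*

*Proof.* Conditioning on the history gives
$$\langle b,u+v/\alpha\rangle=\sum_t\mathbb E\Big[w_t+\tfrac1\alpha\,\mathbb E_{x\sim b_t}(c_t(x,a_t)-w_t)^+\Big].$$
Apply (1) separately at each history. ∎

This step is standard. Thresholds serve as decisions for expected conditional risk measures [8], and auxiliary actions represent piecewise linear belief rewards in [18].

## 3 Problem Formulation

Fix $\alpha\in(0,1]$. A *query* is a pair $(b,\alpha')$ of a belief $b\in\mathcal B_n$ and a risk level. We consider two regimes and write $d\ge1$ for the number of free parameters in a query:

- **Fixed level:** $\alpha'=\alpha$, and $d=n-1$.
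- **All levels:** $\alpha'\in[\alpha,1]$, and $d=n$.

An *$\varepsilon$-library* is a set of plans that contains, for every query, a plan with $V^\pi(b,\alpha')\le V^*(b,\alpha')+\varepsilon$.

A *controller* has a set of nodes at each stage. A node specifies an action and, for each observation, a successor node. The *width* is the largest number of nodes at one stage. The controller is *$\varepsilon$-optimal* if the plans run from its stage-0 nodes form an $\varepsilon$-library. The query thus affects only the starting node.

Put $L=\log_2(2/\alpha)\ge1$ and
$$\Phi_d(\varepsilon)=\begin{cases}\min\big\{1/\varepsilon,\ \sqrt{L/\varepsilon}\big\},&d=1,\\[2pt] \varepsilon^{-d/2}L^{d-1},&d\ge2.\end{cases}$$
The letter $C$ denotes absolute constants. We have two goals:

1. **Construction.** Build libraries of size $C^d\Phi_d(\varepsilon)$, and corresponding controllers, for every POMDP.
2. **Optimality.** Exhibit POMDPs that require size $C^{-d}\Phi_d(\varepsilon)$.

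### 3.1 Comparison with Prior Size Bounds

We know of no size bound stated for the CVaR cost. At a fixed level, and for fixed $n$ and $T$, existing methods yield the following.

1. **Lipschitz analysis.** The vectors $u+v/\alpha$ can have entries of order $1/\alpha$. The usual analysis of point-based methods [16], extended to belief-dependent objectives in [1, 5], then needs beliefs spaced $\alpha\varepsilon$ apart. This gives $O((\alpha\varepsilon)^{-(n-1)})$ vectors.

2. **Polytope approximation.** The theorems of Dudley [4] and of Bronshtein and Ivanov [2] improve this to $O((\alpha\varepsilon)^{-(n-1)/2})$. See [6] for such estimates in optimal control, and [13] for constants that are singly exponential in the dimension. The exponent of $\varepsilon$ at $\alpha=1$ is therefore classical.

3. **Geometric rounding.** The grids used for approximate Pareto sets [3, 14] and for concave costs [11] replace powers of $1/\alpha$ by logarithms. Applying Dudley's bound on each dyadic box of beliefs gives $O(\varepsilon^{-(n-1)/2}L^{n-1})$. Our results show that this is still too large for every $n\ge2$.

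Our proof adapts two ideas from this literature. The position assigned to a plan below is a multiplicative version of the "point plus normal" map of [2, 4], and of Minty's parametrization of monotone operators [12]. The second pruning step resembles the removal of dominated cells in [14]. They are joined by inequality (6), which limits the total resolution needed along a diagonal.

Libraries that cover a family of objectives are also studied, as portfolios, in fair optimization [7].

## 4 Pruning Algorithm and Size Guarantees

We first describe the rule for affine functions. A *witness* $p$ consists of a point $y^p\in(0,\infty)^d$ and a function $F_p(y)=r^p+\langle g^p,y\rangle$, with
$$r^p\ge0,\qquad g^p\in(0,\infty)^d,\qquad F_p(y^p)\le1.$$
A family of witnesses is *consistent* if the regret $R(p,q)=F_q(y^p)-F_p(y^p)$ is nonnegative for all $p,q$. Define the *exposure*, *height* and *position* of $p$ by
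$$h_p=\langle g^p,y^p\rangle,\qquad m_p=r^p+\tfrac12h_p,\qquad \xi^p_i=\tfrac12\ln\big(y^p_i/g^p_i\big).$$
Both $h_p$ and $m_p$ lie in $[0,1]$.

Cut the space of positions into the cubes $Q_k=k+[0,1)^d$, for $k\in\mathbb Z^d$. A *diagonal* is a sequence $(Q_{k+j\mathbf 1})_{j\in\mathbb Z}$. For an occupied cube $Q$, let $h(Q)$ be the supremum of the exposures in it. Call $Q$ *heavy* if $h(Q)>\varepsilon/4$, and *light* otherwise.

**Pruning rule.**

1. Split each heavy cube into $\lceil\sqrt{2h(Q)/\varepsilon}\,\rceil^d$ equal subcubes. Keep one witness from each occupied subcube.
2. On each diagonal, group the witnesses in light cubes by $\lfloor2m_p/\varepsilon\rfloor$. From each group, keep one witness whose cube has the largest index $j$.

If $d=1$, replace step 2 by keeping one witness per light cube whenever that keeps fewer.

**Proposition 4.1 (Abstract Pruning Bound).** *Let $\varepsilon\in(0,1]$. Suppose that the positions of a consistent family, after a common translation, lie in*
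$$\Omega=\Big\{\xi\in\mathbb R^d:\ \xi_i\ge-2L\text{ for all }i,\quad\textstyle\sum_i\xi_i^+\le4d\Big\}.$$
*Applied to the translated positions, the rule keeps at most $C^d\Phi_d(\varepsilon)$ witnesses. Every witness $p$ has a kept witness $q$ with $R(p,q)\le\varepsilon$.*

*Proof.* **Two inequalities.** Fix $p,q$. Put $\bar h=(h_p+h_q)/2$ and $\sigma_i=(g_i^py_i^p\,g_i^qy_i^q)^{1/2}$. The AM–GM inequality gives $\sum_i\sigma_i\le\bar h$. Since $g_i^qy_i^p=\sigma_ie^{\xi_i^p-\xi_i^q}$,
$$R(p,q)=m_q-m_p+\sum_i\sigma_ie^{\xi^p_i-\xi^q_i}-\bar h.\tag{3}$$
Only differences of positions appear, so the translation has no effect. If $\xi_i^p-\xi_i^q\le s$ for all $i$, then
$$0\le R(p,q)\le m_q-m_p+\bar h\,(e^s-1).\tag{4}$$
If $\|\xi^p-\xi^q\|_\infty\le\delta\le1$, adding (3) for $(p,q)$ and $(q,p)$ gives
$$R(p,q)\le R(p,q)+R(q,p)\le2\bar h(\cosh\delta-1)\le2\bar h\delta^2.\tag{5}$$

**Accuracy.** Within a subcube of a heavy cube, (5) gives regret at most $\varepsilon$. It does the same within a whole light cube. In step 2, the witness $q$ kept from the group of $p$ has $\xi_i^p-\xi_i^q\le1$ for all $i$. Hence (4) gives $R(p,q)\le\varepsilon/2+(e-1)\varepsilon/4\le\varepsilon$.

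**Exposure along a diagonal.** Suppose that $q$ lies at least two cubes after $p$ on one diagonal. Then (4) applies with $s=-1$, so
$$m_q-m_p\ge(1-e^{-1})\bar h\ge(h_p+h_q)/4.$$
Choose any one witness from each occupied cube of even index, and sum this inequality over consecutive choices. The heights lie in $[0,1]$, so the chosen exposures total at most $4$. This also holds if there is only one choice. Treating odd indices likewise and taking suprema, we obtain
$$\sum_{Q\text{ on a diagonal}}h(Q)\le8.\tag{6}$$

**Number of diagonals.** Let $L'=\lceil2L\rceil$. The corner $k$ of an occupied cube satisfies $k_i\ge-L'$ and $\sum_ik_i^+\le4d$. Subtracting copies of $\mathbf 1$ until some coordinate equals $-L'$ preserves both conditions. The indicator of the second condition is at most $2^{4d-\sum_ik_i^+}$. The number of occupied diagonals is therefore at most
$$d\,2^{4d}\Big(\sum_{j\ge-L'}2^{-j^+}\Big)^{d-1}=d\,16^d(L'+2)^{d-1}\le d\,16^d(5L)^{d-1}.\tag{7}$$

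**Size.** Since $\lceil x\rceil\le2x$ for $x\ge1/2$, a heavy cube contributes at most $(8h(Q)/\varepsilon)^{d/2}$ witnesses. Step 2 contributes at most $3/\varepsilon$ per diagonal.

If $d\ge2$, then $h(Q)^{d/2}\le h(Q)$. By (6), each diagonal contributes at most $8(8/\varepsilon)^{d/2}+3/\varepsilon$ witnesses. Multiplying by (7) proves the bound.

If $d=1$, there is one diagonal, with at most $L'+5\le8L$ occupied cubes. By (6), the number $N_h$ of heavy cubes is at most $\min\{8L,32/\varepsilon\}$. By Cauchy–Schwarz and (6), they contribute at most $8\sqrt{N_h/\varepsilon}$ witnesses. The light cubes contribute at most $\min\{8L,3/\varepsilon\}$. Both counts are at most $C\Phi_1(\varepsilon)$. ∎

We now transfer this bound to value pairs. Write $\lambda=1/\alpha'$, and denote a query also by $(b,\lambda)$. For a set $\Gamma$ of pairs, put
$$f_\Gamma(b,\lambda)=\min_{(u,v)\in\Gamma}\langle b,u+\lambda v\rangle.$$

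**Theorem 4.2 (Pruning of Value Pairs).** *Let $\varepsilon\in(0,1]$ and $\Gamma\subseteq[0,1]^n\times[0,1]^n$. In either regime, let $D$ be a set of queries on which the minimum is attained and $f_\Gamma\le2$. There is a subset $\Gamma'\subseteq\Gamma$ with $|\Gamma'|\le C^d\Phi_d(\varepsilon)$ and $f_{\Gamma'}\le f_\Gamma+\varepsilon$ on $D$.*

*Proof sketch.* We rescale the belief so that its largest coordinate is constant, and shift the others by $\alpha/n$. The objective is bilinear in these coordinates and $\lambda$. After adding a term common to all pairs, it is concave in their *squares*. Its tangent planes then form a consistent family with positions in a translate of $\Omega$. Appendix A gives the full proof. ∎

**Corollary 4.3 (Libraries and Value Functions).** *In either regime, every POMDP satisfying (2) has an $\varepsilon$-library of at most $C^d\Phi_d(\varepsilon)$ plans. At a fixed level, $V^*(\cdot,\alpha)$ is within $\varepsilon$ of a minimum of that many linear functions.*

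*Proof.* Apply Theorem 4.2 to the pairs of all thresholded plans. By Lemma 2.1, $f_\Gamma=V^*\le1$, and each kept plan has value at most $\langle b,u+\lambda v\rangle$. ∎

The state space does not enter this bound. In particular, for one initial belief, $O(\min\{1/\varepsilon,\sqrt{L/\varepsilon}\})$ plans cover all risk levels in $[\alpha,1]$.

The plans in a library may themselves be large trees. Pruning at every stage removes this defect.

**Theorem 4.4 (Controllers).** *Let the hypotheses be the $n=|X|$ states, and let $\varepsilon\in(0,1]$. In either regime there is an $\varepsilon$-optimal controller of width at most $C^d\Phi_d(\varepsilon/(T+1))$. It can be computed from the model with*
$$|A|\,|Z|\,\Big(\tfrac{2(T+1)}{\varepsilon}\log_2\tfrac{2n(T+1)}{\varepsilon\alpha}\Big)^{O(n)}$$
*operations on real numbers.*

*If $c_t=\gamma^tc$ with $\gamma\in(0,1)$ and $0\le c\le1-\gamma$, there is an $\varepsilon$-optimal controller with at most $C_\gamma^d\,\Phi_d(\varepsilon)$ nodes in total. The constant $C_\gamma$ depends only on $\gamma$.*

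The proof is in Appendix B.

**Remark 4.5 (Other Concave Objectives).** Let $f:\mathcal B_n\to[0,1]$ be concave and $\Lambda$-Lipschitz in $\ell_1$. Its supporting linear functions at interior points have coefficients in $[0,1+2\Lambda]$. Apply Theorem 4.2 with $u=0$ and $1/\alpha=1+2\Lambda$, and extend to the boundary by continuity. For $n\ge3$, this approximates $f$ uniformly with $C^n\varepsilon^{-(n-1)/2}\log_2^{n-2}(2+4\Lambda)$ linear pieces. By the next section, CVaR costs realize the worst case in this class.

## 5 Matching Lower Bounds

**Theorem 5.1 (Optimality).** *Let $d\ge1$, $0<\varepsilon\le1/144$ and $\alpha\in(0,1]$. In the all-levels regime, assume $\alpha\le1/2$. For a suitable absolute constant $C$, put $N=C^{-d}\Phi_d(\varepsilon)$. All POMDPs below satisfy (2) and have $\max\{n,2\}$ states.*

1. *In either regime, there is a POMDP with $T=1$ and stage-independent data in which every $\varepsilon$-library has at least $N$ members. This holds even for randomized plans.*
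2. *At a fixed level, every minimum of linear functions that is uniformly within $\varepsilon$ of that POMDP's optimal value has at least $N$ terms.*
3. *At a fixed level, the size bounds in parts 1 and 2 also hold for a POMDP with two actions, one observation and $T=O(d\log(L/\varepsilon))$.*
4. *At a fixed level, there are a POMDP with $T=2$ and one initial belief such that every controller that is $\varepsilon$-optimal from that belief has width at least $N$. This holds even with randomized actions and node updates.*

*Proof sketch.* There are $d$ hazards, with probabilities proportional to $e^{\theta_1},\dots,e^{\theta_d}$. The agent divides a nearly fixed effort among them, and effort $a_i$ scales hazard $i$ by $e^{-a_i}$, as in Koopman's search model [10]. We arrange that the best allocation, $a=\theta$, leaves a total hazard of order $\alpha$ when $d\ge2$. The CVaR cost turns relative changes in this small probability into absolute changes in value.

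The allocation must then match $\theta$ to about $\sqrt\varepsilon$ per coordinate. The split of the effort has $d-1$ parameters with ranges of order $L$. Its total, which is paid for, has a range of order one. Appendix C gives the full proof. ∎

**Remark 5.2 (The Worst-Case Cost Is Cheaper).** For $n\ge3$, the lower bound diverges as $\alpha\to0$. Yet the limiting cost $\max_{x\in\operatorname{supp}b_t}c_t(x,a)$ needs only $C^n\varepsilon^{-(n-1)/2}$ plans.

To see this, note that the supports of the posteriors depend on $b$ only through its support. Among beliefs with a given support, each plan therefore has a linear value with coefficients in $[0,1]$. Apply Theorem 4.2 with $v=0$ and $\alpha=1$ to each of the fewer than $2^n$ supports.

## 6 Conclusion

We determined the worst-case size of approximate solutions to CVaR cost POMDPs, up to a factor singly exponential in the number of states. For two states the size is bounded in the risk level. For $n\ge3$ states, risk aversion multiplies it by $\log^{n-2}(2/\alpha)$. Leaving the risk level open until execution has the same price as adding one state.

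**Limitations and future work.** The hard instances depend on $\alpha$, and a particular model may need far fewer plans. The controller bound is tight for each fixed horizon $T\ge2$, but we have not determined its dependence on $T$. The algorithm needs an explicit model and takes time exponential in $n$, so it does not reduce the particle requirements of [15]. We have not tested the pruning rule experimentally.

## Appendix A. Proof of Theorem 4.2

**Fixing one coordinate.** Classify each query by an index $i^*$ that maximizes $b(i)$, and by the integer $k=\lceil1/b(i^*)\rceil\in\{1,\dots,n\}$. There are at most $n^2\le C^d$ classes, so it suffices to treat one. Relabel so that $i^*=n$.

Put $\beta=b/(k\,b(n))$. Since $1\le k\,b(n)\le2$,
$$\beta_n=1/k,\qquad b/2\le\beta\le b.$$
The optimal pairs at $(b,\lambda)$ and $(\beta,\lambda)$ coincide. The regret of any pair at $b$ is at most twice its regret at $\beta$.

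**A concave reparametrization.** Put $\tau_i=\beta_i+\alpha/n$ for $i<n$, so that $\sum_{i<n}\tau_i\le2$. For $(u,v)\in\Gamma$ define
$$P_{u,v}=\langle\beta,u+\lambda v\rangle+1+2\alpha\lambda+\sum_{i<n}\tau_i.$$
The added terms do not depend on $(u,v)$, so they leave regrets unchanged. Substituting $\beta_i=\tau_i-\alpha/n$ gives
$$P_{u,v}=A_0+A_1\lambda+\sum_{i<n}(1+u_i+\lambda v_i)\,\tau_i,$$
where
$$A_0=1+\frac{u_n}k-\frac\alpha n\sum_{i<n}u_i\ge0,\qquad A_1=2\alpha+\frac{v_n}k-\frac\alpha n\sum_{i<n}v_i\ge0.$$

Let $y_i=\tau_i^2$ for $i<n$. In the all-levels regime, let also $y_n=\lambda^2$. At a fixed level, treat $\lambda$ as a constant. In both cases $y$ has $d$ coordinates, and $P_{u,v}$ is a nonnegative combination of functions of the forms $1$, $\sqrt{y_i}$ and $\sqrt{y_iy_n}$. It is therefore concave and nonnegative on $[0,\infty)^d$.

**Witnesses.** For each query $p$ in the class, choose an optimal pair. Let $P_p$ be its function and $y^p$ the point of the query. Then $P_p(y^p)\le2+1+2+2=7$.

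Let $F_p$ be the tangent plane of $P_p/7$ at $y^p$. Concavity gives $F_p\ge P_p/7$ on $[0,\infty)^d$. In particular $r^p=F_p(0)\ge0$, and
$$R(p,q)\ge\tfrac17\big(P_q(y^p)-P_p(y^p)\big)\ge0.\tag{8}$$
The gradient of $F_p$ has the positive coordinates
$$g_i=\frac{1+u_i+\lambda v_i}{14\,\tau_i}\quad(i<n),\qquad g_n=\frac{2\alpha+\langle\beta,v\rangle}{14\,\lambda},$$
where the last occurs only in the all-levels regime. Thus the witnesses form a consistent family.

**Positions.** For $i<n$, subtracting $\frac12\ln(14/n^3)$ from $\xi_i$ leaves
$$\tilde\xi_i=\tfrac32\ln(n\tau_i)-\tfrac12\ln(1+u_i+\lambda v_i).$$
We have $n\tau_i\ge\alpha$ and $1\le1+u_i+\lambda v_i\le3/\alpha$. Also $L\ge1+\ln(1/\alpha)$, and $\frac32\ln x\le x$ for $x>0$. Hence
$$-2L\le\tilde\xi_i\le n\tau_i,\qquad\sum_{i<n}\tilde\xi_i^+\le2n\le4d.$$
In the all-levels regime,
$$\xi_n=\tfrac12\ln\frac{14\lambda^3}{2\alpha+\langle\beta,v\rangle},$$
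with $\lambda\in[1,1/\alpha]$ and the denominator in $[2\alpha,3]$. So $\xi_n$ lies in a fixed interval of length $2\ln(1/\alpha)+\frac12\ln\frac32\le2L$, which we translate into $[-2L,0]$. All translated positions now lie in $\Omega$.

**Final bound.** Apply Proposition 4.1 with tolerance $\varepsilon/14$, and keep the pairs of the kept witnesses. By (8), each query has a kept pair with regret at most $\varepsilon/2$ at $\beta$, and hence at most $\varepsilon$ at $b$. The size bound follows from $\Phi_d(\varepsilon/14)\le14^d\Phi_d(\varepsilon)$. ∎

## Appendix B. Proof of Theorem 4.4

**Backward construction.** Let $\eta=\varepsilon/(T+1)$ and $\Gamma_{T+1}=\{(0,0)\}$. Given $\Gamma_{t+1}$, choose an action $a$, a value $w$ of $c_t$, and a pair $(u^z,v^z)\in\Gamma_{t+1}$ for each $z$. These choices define
$$u_x=w+\sum_{x',z}\mathcal T_t(x'\mid x,a)\,O_{t+1}(z\mid x')\,u^z_{x'},$$
$$v_x=(c_t(x,a)-w)^++\sum_{x',z}\mathcal T_t(x'\mid x,a)\,O_{t+1}(z\mid x')\,v^z_{x'},$$
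with the sums omitted at $t=T$. Let $\Gamma_t^+$ be the set of all such pairs. Their entries lie in $[0,\sum_{s\ge t}\Delta_s]\subseteq[0,1]$.

Minimizing separately over $w$ and over each successor gives
$$f_{\Gamma_t^+}(b,\lambda)=\min_a\Big\{\underset{x\sim b}{\mathrm{CVaR}_{1/\lambda}}[c_t(x,a)]+\sum_zP(z\mid b,a)\,f_{\Gamma_{t+1}}(b^{a,z},\lambda)\Big\},\tag{9}$$
where $b^{a,z}$ is the updated belief. This is the Bellman recursion satisfied by the optimal cost-to-go $V_t^*$.

Suppose that $f_{\Gamma_{t+1}}\le V^*_{t+1}+(T-t)\eta$ at every query, as holds for $t=T$. Then (9) gives $f_{\Gamma_t^+}\le V_t^*+(T-t)\eta\le2$. Theorem 4.2 yields $\Gamma_t\subseteq\Gamma_t^+$ with
$$|\Gamma_t|\le C^d\Phi_d(\eta),\qquad f_{\Gamma_t}\le V_t^*+(T+1-t)\eta.$$

Take the members of $\Gamma_t$ as the stage-$t$ nodes, with the actions and successors that produced them. Each member of $\Gamma_0$ is the value pair of the thresholded plan run from that node. By Lemma 2.1, the controller is $\varepsilon$-optimal.

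**Computation.** It suffices to prune over a finite set of queries. Put $\zeta=\eta/18$. Given $(b,\lambda)$, round each $\max\{b(x),\zeta\alpha/n\}$ up to an integer power of $1+\zeta$, obtaining $\tilde b$. Round $\lambda$ up in the same way and cap it at $1/\alpha$, obtaining $\tilde\lambda$. Then
$$b\le\tilde b\le(1+\zeta)\big(b+\tfrac{\zeta\alpha}n\mathbf 1\big),\qquad\lambda\le\tilde\lambda\le(1+\zeta)\lambda,\qquad\|\tilde b\|_1\le4.$$
Let $D$ consist of the resulting queries $(\tilde b/\|\tilde b\|_1,\tilde\lambda)$. It has at most $(C\zeta^{-1}\log(2n/(\zeta\alpha)))^{n+1}$ elements.

Prune $\Gamma_t^+$ over $D$ with tolerance $\zeta$. The functions $f_\Gamma$ are homogeneous in $b$ and nondecreasing in both arguments. At every query, therefore,
$$\begin{aligned}
f_{\Gamma_t}(b,\lambda)&\le f_{\Gamma_t^+}(\tilde b,\tilde\lambda)+4\zeta\\
&\le(1+\zeta)^2\big(f_{\Gamma_t^+}(b,\lambda)+2\zeta\big)+4\zeta\\
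&\le f_{\Gamma_t^+}(b,\lambda)+18\zeta.
\end{aligned}$$
The induction is unchanged, and the width bound changes by at most a factor $18^d$.

The rule needs only one optimal pair at each query in $D$. Formula (9) finds it in $O(|A||Z|(n^2+n|D|))$ operations, since $|\Gamma_{t+1}|\le|D|$. Summing over queries and stages gives the stated count.

**Discounting.** Let $T'$ be the smaller of $T$ and the least integer $t\ge0$ with $\gamma^{t+1}\le\varepsilon/2$. Solve the problem truncated at $T'$, and use one absorbing node for all later stages. This loses at most $\varepsilon/2$.

At stage $t\le T'$, divide the pairs by $\gamma^t$, which keeps their entries in $[0,1]$. Prune with tolerance
$$\eta_t=\tfrac\varepsilon2(1-\sqrt\gamma)\,\gamma^{-t/2}.$$
In these units, the error accumulated from stage $t$ onward is
$$\sum_{s=t}^{T'}\gamma^{s-t}\eta_s\le\tfrac\varepsilon2\gamma^{-t/2}.$$
This is at most $1$ because $\gamma^t>\varepsilon/2$, so Theorem 4.2 applies at every stage. At $t=0$ it is at most $\varepsilon/2$.

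Finally, $\Phi_d(\eta_t)\le\gamma^{t/4}\Phi_d(\eta_0)$ and $\Phi_d(\eta_0)\le(2/(1-\sqrt\gamma))^d\Phi_d(\varepsilon)$. Summing over $t$ bounds the total number of nodes. ∎

## Appendix C. Proof of Theorem 5.1

### C.1 An Allocation Problem

Let $K=1$ if $d\ge2$, and $K=\min\{L,1/(144\varepsilon)\}$ if $d=1$. Then $1\le K\le L$. Put
$$\ell=L/6,\qquad\kappa=\frac1{4K}\le\frac14,\qquad\delta=12\sqrt{K\varepsilon}\le1.$$
We will use the bound
$$e^{2\ell}\le2^{L/2}=\sqrt{2/\alpha}.\tag{10}$$

Let $\ell_i=\ell$ for $i<d$, and $\ell_d=K/6\le\ell$. Let $J_i\ge0$ be the largest integer such that $S_i=(2^{J_i}-1)\delta\le\ell_i$, and set $S_0=0$. Define
$$\Theta=\big\{(s_i-s_{i-1})_{i=1}^d:\ s_0=0,\ s_i\in\{0,\delta,\dots,S_i\}\big\}\subseteq\delta\mathbb Z^d\cap[-\ell,\ell]^d.$$
Since $2^{J_i}>\ell_i/(2\delta)$,
$$|\Theta|\ge\frac{L^{d-1}K}{(12\delta)^d}\ge\frac{\Phi_d(\varepsilon)}{12\cdot144^d}.\tag{11}$$

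For $\theta,a\in\Theta$, define a fee and a loss by
$$\varphi(a)=\frac\kappa d\sum_ia_i,\qquad W(\theta,a)=\frac13\Big[\varphi(a)+\min\Big\{1,\frac\kappa d\sum_ie^{\theta_i-a_i}\Big\}\Big].$$
The sum of the $a_i$ telescopes to $s_d$, so $0\le\varphi\le1/24$. Call $a$ *near* $\theta$ if $\|\theta-a\|_1\le d\delta$.

**Lemma C.1 (Separation).** *For all $\theta,a\in\Theta$, we have $W(\theta,a)\ge W(\theta,\theta)$. The difference exceeds $4\varepsilon$ unless $a$ is near $\theta$.*

*Proof.* We have $W(\theta,\theta)=(\varphi(\theta)+\kappa)/3\le7/72$. If the minimum in $W(\theta,a)$ equals $1$, the difference is at least $17/72>4\varepsilon$.

Otherwise, put $x=\theta-a$ and $\psi(s)=e^{-s}-1+s$. On $[0,\infty)$, the function $\psi$ is nonnegative, convex and strictly increasing. Also $e^{x_i}-1-x_i\ge\psi(|x_i|)$. By Jensen's inequality,
$$W(\theta,a)-W(\theta,\theta)=\frac\kappa{3d}\sum_i(e^{x_i}-1-x_i)\ge\frac\kappa3\,\psi\Big(\frac{\|x\|_1}d\Big).$$
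If $a$ is not near $\theta$, this exceeds $\kappa\psi(\delta)/3\ge\kappa\delta^2/9=4\varepsilon$. ∎

We also need a count of lattice points:
$$\big|\{k\in\mathbb Z^d:\|k\|_1\le jd\}\big|\le2^{jd}\sum_{k\in\mathbb Z^d}2^{-\|k\|_1}=(3\cdot2^j)^d.\tag{12}$$
In particular, each $a$ is near at most $6^d$ elements of $\Theta$.

### C.2 Libraries

Take $A=\Theta$, one observation, $T=1$, and the cost
$$c(x,a)=\tfrac13\big(\varphi(a)+\mathbf 1\{x=1\}\big)$$
at both stages. Condition (2) holds because $c\le25/72$. Every transition ends in state $1$ or in state $0$, so it suffices to specify the probability of the former.

*Fixed level.* Let $X=\{0,\dots,d\}$, with state $0$ absorbing. Under action $a$, state $i\ge1$ moves to state $1$ with probability $2\kappa\alpha e^{\ell-a_i}$. This is at most $1$ by (10). Associate with $\theta$ the query given by
$$\alpha_\theta=\alpha,\qquad b_\theta(i)=\frac{e^{\theta_i-\ell}}{2d}\quad(1\le i\le d),$$
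with the remaining mass on state $0$.

*All levels.* Let $X=\{0,\dots,\max\{d,2\}-1\}$, and let hypothesis $i$ be the point mass at state $i-1$. Under action $a$, that state moves to state $1$ with probability $\kappa e^{-\ell-a_i}\le1$. If $d=1$, state $1$ moves to state $0$. Associate with $\theta$ the query given by
$$\frac1{\alpha_\theta}=\frac1d\sum_ie^{\theta_i+\ell},\qquad b_\theta(i)=\frac{\alpha_\theta\,e^{\theta_i+\ell}}d.$$
By (10) and $\alpha\le1/2$, we have $1\le1/\alpha_\theta\le e^{2\ell}\le1/\alpha$, so the query is admissible.

In both models, after first action $a$, the probability of state $1$ at stage $1$ is $\alpha_\theta\frac\kappa d\sum_ie^{\theta_i-a_i}$. The plan $(a,a')$ therefore has value
$$V^{(a,a')}(b_\theta,\alpha_\theta)=B_\theta+W(\theta,a)+\varphi(a')/3,$$
where the stage-0 term $B_\theta$ does not depend on the plan. Since $0\in\Theta$ has no fee, Lemma C.1 gives $V^*=B_\theta+W(\theta,\theta)$. A plan whose first action is not near $\theta$ loses more than $4\varepsilon$.

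A randomized plan that is $\varepsilon$-optimal at this query must therefore start near $\theta$ with probability at least $3/4$. For one randomized plan, these probabilities sum over $\theta$ to at most $6^d$. Every library thus has at least $3|\Theta|/(4\cdot6^d)$ members. Together with (11), this proves part 1.

### C.3 Linear Pieces

At a fixed level, suppose that a minimum of linear functions is uniformly within $\varepsilon$ of $V^*$. Suppose also that one of them attains the minimum at both $b_\theta$ and $b_{\theta'}$. At the midpoint $\bar b$ of these beliefs,
$$V^*(\bar b)\le\tfrac12\big(V^*(b_\theta)+V^*(b_{\theta'})\big)+2\varepsilon.\tag{13}$$

If $\|\theta-\theta'\|_1>2d\delta$, no action is near both. By concavity, every plan $\pi$ then satisfies
$$V^\pi(\bar b)\ge\tfrac12\big(V^\pi(b_\theta)+V^\pi(b_{\theta'})\big)>\tfrac12\big(V^*(b_\theta)+V^*(b_{\theta'})\big)+2\varepsilon.$$
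For a plan that is optimal at $\bar b$, this contradicts (13).

By (12), each linear function therefore attains the minimum at no more than $12^d$ of the beliefs $b_\theta$. At least $|\Theta|/12^d$ functions are needed, which proves part 2.

### C.4 Two Actions

Keep the states and the beliefs $b_\theta$ of the fixed-level model. Take $A=\{0,1\}$ and one observation. Introduce one stage for each pair $(i,j)$ with $1\le i\le d$ and $0\le j<J_i$. At that stage:

- Action $1$ keeps state $i$ with probability $e^{-2^j\delta}$, and otherwise sends it to $0$.
- Action $0$ does the same to state $i+1$ if $i<d$, and has no effect if $i=d$.
- All other states stay in place.
- If $i=d$, action $1$ costs $\kappa2^j\delta/(3d)$ in every state. All other costs are zero.

An action sequence lists the binary digits of $s_1/\delta,\dots,s_d/\delta$, and so encodes an element $a\in\Theta$. Its costs total $\varphi(a)/3$. State $i$ survives all these stages with probability
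$$e^{-s_i-(S_{i-1}-s_{i-1})}=e^{-a_i-S_{i-1}}.$$

Add one free stage that sends each state $i\ge1$ to state $1$ with probability $2\kappa\alpha e^{\ell+S_{i-1}}$, and otherwise to $0$. This probability is at most $1$ by (10). End with the cost $\frac13\mathbf 1\{x=1\}$.

Condition (2) holds, and the plan encoding $a$ has value exactly $W(\theta,a)$ at $b_\theta$. The arguments of C.2 and C.3 apply unchanged. The horizon is $1+\sum_iJ_i=O(d\log(L/\varepsilon))$, which proves part 3.

### C.5 One Initial Belief

Precede the fixed-level model of C.2 by a free stage that leaves the state unchanged. Let the first observation range over $\Theta$, and set
$$b^{\mathrm{init}}=\frac1{|\Theta|}\sum_\theta b_\theta,\qquad O_1(\theta\mid x)=\frac{b_\theta(x)}{|\Theta|\,b^{\mathrm{init}}(x)}.$$
Then $z_1$ is uniform on $\Theta$, and the posterior after $z_1=\theta$ is $b_\theta$. The second observation is constant.

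Given $z_1$, the randomization of a controller carries no information about the state. Its excess value is therefore at least $\mathbb E[W(z_1,a_1)-W(z_1,z_1)]$. By Lemma C.1, $\varepsilon$-optimality requires $P(a_1\text{ is near }z_1)\ge3/4$.

Suppose there are $M$ nodes at stage $1$, with action distributions $\nu_1,\dots,\nu_M$. Then
$$P(a_1\text{ is near }z_1)\le\frac1{|\Theta|}\sum_{\theta}\sum_{q=1}^M\nu_q\{a:a\text{ is near }\theta\}\le\frac{6^dM}{|\Theta|}.$$
Hence $M\ge3|\Theta|/(4\cdot6^d)$. Together with (11), this proves part 4. ∎
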